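\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks
\begin{document}

\title{Blanket Times Without Reversibility and Balanced Participation of Federated Random Walks over Unreliable Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a model is trained along random walks on heterogeneous data, every client must contribute close to its expected share. For reversible walks, Ding, Lee and Peres showed that the time this takes, the blanket time, is determined by a Gaussian maximum. Walks over directed, lossy links need not be reversible. We remove the reversibility assumption. For every irreducible continuous-time Markov chain on a finite state space, the blanket time from the worst starting state is of order $\Gamma^2$. Here $\Gamma$ is the expected maximum of the Gaussian process whose increment variances are the commute times, and the constants depend only on the required share. This gives a deterministic polynomial-time constant-factor approximation. We apply the result to independent chains that leave a server, follow a time-homogeneous Markov routing rule, and are discarded if any hop fails. Suppose the local work per visit is i.i.d., nonconstant, and has an exponential moment. Then, for small $\varepsilon$, $\Theta(\Gamma^2/\varepsilon^2)$ chains are necessary and sufficient for the largest relative participation error to have mean at most $\varepsilon$. The constants do not depend on the network. We also prove that, for recurrent Markov processes whose points are regular and communicate, continuity of the local times forces continuity of the associated Gaussian process, with no symmetry assumption.
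\end{abstract}

\section{Introduction}
\subsection{Motivation}
\IEEEPARstart{F}{ederated} random walk averaging (FedRW), introduced by Wang \textit{et al.} \cite{Wang}, sends several copies of a model from a server through a directed wireless network. Each copy is trained by the clients it meets, and the server averages the copies that come back. One failed hop removes a whole chain from the average. The unweighted aggregation in \cite{Wang} is justified in part by the expectation that many walks spread participation evenly over the clients. This raises a basic question: on a given network, how many chains does balanced participation require?

The corresponding quantity for a Markov chain is the \emph{blanket time} \cite{WZ}, the first time at which every state has received a fixed fraction of its stationary share. Elementary arguments place it between the maximal hitting time and a logarithmic multiple of it. Both extremes occur, so these bounds do not identify its order. For reversible chains, Ding, Lee and Peres \cite{DLP} identified the order through the Gaussian free field.

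Their theorem does not apply to FedRW, whose links are directed. Its lower bound rests on an isomorphism between local times and squares of Gaussian variables, which needs a symmetric Green function. Symmetrizing the network does not help: a directed ring on $n$ states has blanket time of order $n\ln n$, whereas the undirected ring needs order $n^2$. We show that a Gaussian formula nevertheless holds for all chains.

\subsection{Related Work}
Two lines of research are relevant: coverage by random walks, and regularity of local times. Table \ref{tab} compares the closest results.

Analyses of random walk learning usually measure exploration by mixing or hitting times \cite{Ayache,Even}. Coverage by several walks on undirected graphs was studied by Alon \textit{et al.} \cite{Alon}, Rivera \textit{et al.} \cite{RSS}, and Hermon and Sousi \cite{HS}. The last two papers join the walks into one chain through an added state, as we do through the server. Winkler and Zuckerman \cite{WZ} conjectured that blanket and cover times of graphs have the same order. Kahn \textit{et al.} \cite{KKLV} proved this up to a factor $O((\ln\ln n)^2)$, and Ding \textit{et al.} \cite{DLP} proved it in full. All of these coverage results assume reversibility.

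For general state spaces, Barlow \cite{Barlow}, completing work with Hawkes, characterized the continuity of local times of L\'evy processes. Marcus and Rosen \cite{MR} did so for strongly symmetric Markov processes. Eisenbaum and Kaspi \cite{EK} treated nonsymmetric recurrent processes, using the same Gaussian process as we do. They showed that it is the central limit of the local times and that, under their hypotheses, its continuity is sufficient for theirs. To our knowledge, the converse and its finite-state counterpart, a matching lower bound on the blanket time, have remained open. The general theory of infinitely divisible processes \cite{Tal,BM} describes suprema through decompositions and truncated distances. It does not directly give a Gaussian bound on how far the smallest local time falls below its mean.

\begin{table}[!t]
\centering
\caption{Bounds on Local Times and Blanket Times ($n$ Is the Number of States).}
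\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Method} & \textbf{Scope} & \textbf{Conclusion}\\
\midrule
Hitting times and a union bound & All finite chains & Blanket time within $O(\ln n)$\\
Augmented Matthews bound \cite{KKLV} & Reversible chains & Blanket time within $O((\ln\ln n)^2)$\\
Gaussian isomorphism \cite{DLP} & Reversible chains & Blanket time within $O(1)$\\
Associated Gaussian process \cite{EK} & Nonsymmetric processes & Sufficient condition for continuity\\
\midrule
\textbf{This paper} & All finite continuous-time chains & Blanket time within $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution and Organization}
Our contributions are as follows.
\begin{itemize}
\item \textbf{Gaussian order of the smallest local time:} For every finite irreducible continuous-time chain stopped at an inverse local time, we determine the expected deficit of the least visited state up to universal constants (Theorem \ref{thm1}).
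\item \textbf{Blanket times of directed chains:} For the same class, we prove the blanket-time formula of \cite{DLP} for every fixed share $\delta\in(0,1)$ (Theorem \ref{thm2}).
\item \textbf{Number of chains over unreliable links:} For Markov routing and random local work, we determine the number of chains needed for balanced participation (Theorem \ref{thm3}).
\item \textbf{Necessity of Gaussian continuity:} For recurrent processes with regular, communicating points, we prove the converse of the sufficient condition in \cite{EK} (Corollary \ref{cor1}).
\end{itemize}

The lower bounds are the new part. The upper bounds follow the chaining arguments of \cite{KKLV,EK,DLP}. We also use Talagrand's partitioning method \cite{Tal}, a smoothed minimum as in Chatterjee \cite{Chat}, and a Poisson concentration bound of the kind proved by Wu \cite{Wu}.

Section \ref{sec2} describes the model, and Section \ref{sec3} states the results. Section \ref{sec4} analyzes the local times, Section \ref{sec5} derives the consequences, and Section \ref{sec6} concludes. The letters $c,K$ denote positive universal constants that may change between lines. A subscript indicates dependence on a parameter.

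\section{System Model}\label{sec2}
\subsection{Learning Objective}
A server $o$ and clients $\mathcal U=\{1,\dots,U\}$ aim to minimize $F(\mathbf w)=U^{-1}\sum_i f_i(\mathbf w)$. The local losses $f_i$ are nonnegative and otherwise arbitrary.

\subsection{Network and Transmission Model}
The server launches $M$ independent chains. A node $x$ holding the model selects the next node $y\in\mathcal U\cup\{o\}$ with probability $P(x,y)$, where $P(o,o)=0$. The hop succeeds with probability $p(x,y)$, independently of the past. This probability can include packetization and retransmissions, as in \cite{Wang}. A chain is \emph{delivered} when it reaches $o$, and is discarded at its first failed hop. Neither $P$ nor $p$ is assumed symmetric.

\begin{assumption}\label{as1}
Each client is visited by a delivered chain with positive probability.
\end{assumption}
\begin{assumption}\label{as2}
The amounts of local work at the visits are i.i.d.\ copies of a variable $\xi\ge0$, independent of routing and failures. The variable $\xi$ is nonconstant, $\E\xi=1$, and $\E e^{\lambda\xi}<\infty$ for some $\lambda>0$.
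\end{assumption}

After normalization, Assumption \ref{as2} covers exponential training times, a geometric number of local steps, and clients that are available with a fixed probability in $(0,1)$. Our model differs from \cite{Wang}, where chains have a fixed length, take one step per visit, and may be coordinated to avoid repeated clients.

Let $G=(I-[P(i,j)p(i,j)]_{i,j\in\mathcal U})^{-1}$, and define
\begin{equation}\label{eq:net}
u_j=\sum_iP(o,i)p(o,i)G(i,j),\qquad h_i=\sum_jG(i,j)P(j,o)p(j,o),\qquad g(i,j)=\frac{G(i,j)}{h_iu_j}.
\end{equation}
Thus $u_i$ is the expected number of visits of one chain to $i$, and $h_i$ is the probability of delivery from $i$. The expected delivered work of client $i$ per launched chain is $\nu_i=u_ih_i$.

\subsection{Data Heterogeneity and Participation}
\begin{definition}
Let $W_i$ be the total work of client $i$ on the delivered chains, and let $R_i=W_i/(M\nu_i)$. The participation imbalance is $D_M=\max_i|R_i-1|$.
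\end{definition}

If client $i$ scales its work by $1/\nu_i$, the delivered work represents the unbiased objective $\widehat F=U^{-1}\sum_iR_if_i$. Then $D_M$ is the smallest number such that $|\widehat F-F|\le D_MF$ for all nonnegative losses, as one sees by letting a single loss be nonzero. It is therefore the exact distortion of the objective under arbitrary heterogeneity.

\section{Problem Formulation and Main Results}\label{sec3}
\subsection{Local Times and the Commute-Time Gaussian Process}
Let $X$ be an irreducible continuous-time Markov chain on a finite set $S$ with $|S|\ge2$. Write $\pi$ for its stationary law and $T_y$ for the hitting time of $y$. Set
\[
L_y(T)=\frac1{\pi_y}\int_0^T\mathbf 1\{X_r=y\}\,dr,\qquad \kappa(x,y)=\E_xT_y+\E_yT_x .
\]
Both $\kappa$ and $d=\sqrt\kappa$ are metrics. Distances and diameters refer to $d$. The occupation identity \cite[Ch.~2]{AF}, which does not require reversibility, states that
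\begin{equation}\label{eq:green}
g_z(x,y):=\E_xL_y(T_z)=\E_xT_z+\E_zT_y-\E_xT_y .
\end{equation}
For $y\ne z$, the variable $L_y(T_z)$ is exponential with mean $\kappa(y,z)$ when the chain starts at $y$. It is stochastically smaller from any other start. In particular, $0\le g_z(x,y)\le\kappa(y,z)$.

Let $\tau_z(t)=\inf\{T:L_z(T)>t\}$. For the chain started at $z$, put
\[
\Lambda^z_y(t)=L_y(\tau_z(t)).
\]
Then $\Lambda_z^z(t)=t$. The other coordinates form a compound Poisson process, whose jumps $\ell\ge0$ are the local times of the excursions from $z$. Let $\mu$ be its finite L\'evy measure, with the convention $\ell_z=0$. For $y\neq z$, jumps with $\ell_y>0$ arrive at rate $1/\kappa(z,y)$, and $\ell_y$ is then exponential with mean $\kappa(z,y)$. Writing $\kappa=\kappa(z,y)$, we obtain
\begin{equation}\label{eq:mom}
\int\ell_y^k\,d\mu=k!\,\kappa^{k-1}\quad(k\ge1),\qquad
\int(e^{\lambda\ell_y}-1-\lambda\ell_y)\,d\mu=\frac{\lambda^2\kappa}{1-\lambda\kappa}\quad(\lambda<1/\kappa).
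\end{equation}
Thus $\E\Lambda^z_y(t)=t$. Ordering the two visits and using the Markov property gives
\begin{equation}\label{eq:cov}
\int\ell_x\ell_y\,d\mu=g_z(x,y)+g_z(y,x)=\kappa(x,z)+\kappa(y,z)-\kappa(x,y).
\end{equation}
This matrix is positive semidefinite. Hence there is a centered Gaussian process $\eta$ with
\[
\E(\eta_x-\eta_y)^2=\kappa(x,y),
\]
and $\Lambda^z(t)$ has the covariance of $\sqrt{2t}\,(\eta-\eta_z)$. Define $\Gamma(H)=\E\max_{y\in H}\eta_y$ and $\Gamma=\Gamma(S)$.

\subsection{Main Results}
\begin{theorem}\label{thm1}
For every chain as above, every $z\in S$ and every $t>0$, the following hold.
\begin{itemize}
\item[(a)] $\E\max_y|\Lambda^z_y(t)-t|\le K(\Gamma\sqrt t+\Gamma^2)$.
\item[(b)] For each $\delta\in(0,1)$, if $\E\min_y\Lambda^z_y(t)\ge\delta t$, then $t-\E\min_y\Lambda^z_y(t)\ge c_\delta\Gamma\sqrt t$.
\end{itemize}
In particular,
\begin{equation}\label{eq:def}
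c\min\{t,\Gamma\sqrt t\}\le t-\E\min_y\Lambda^z_y(t)\le K\min\{t,\Gamma\sqrt t\},
\end{equation}
and $\E\min_y\Lambda^z_y(t)<\delta t$ whenever $t<c_\delta^2\Gamma^2$.
\end{theorem}

\begin{remark}
For a fixed chain, the central limit theorem gives the order $\Gamma\sqrt t$ as $t\to\infty$. Theorem \ref{thm1} shows that this order is already correct for $t\ge\Gamma^2$, uniformly over all chains. The range is optimal up to a constant, because the deficit cannot exceed $t$.
\end{remark}

Following \cite{WZ}, let $\tau_{\rm bl}(\delta)=\inf\{T>0:L_y(T)\ge\delta T\text{ for all }y\}$ and $t_{\rm bl}(\delta)=\max_z\E_z\tau_{\rm bl}(\delta)$.

\begin{theorem}\label{thm2}
For every finite irreducible continuous-time Markov chain and every $\delta\in(0,1)$,
\[
c_\delta\,\Gamma^2\le t_{\rm bl}(\delta)\le\frac{K\,\Gamma^2}{(1-\delta)^2}.
\]
\end{theorem}

\begin{remark}\label{rem:ring}
For reversible chains, $\eta$ is a scaled Gaussian free field, and Theorem \ref{thm2} recovers the blanket-time formula of \cite{DLP}. The cover-time formula of \cite{DLP} does not extend in this form. On the directed ring with $n$ states and unit rates, $\kappa(x,y)=n$ for $x\ne y$. Hence $\Gamma^2=\Theta(n\ln n)$, while the expected cover time is $n-1$.
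\end{remark}

\begin{theorem}\label{thm3}
Consider the model of Section \ref{sec2} under Assumptions \ref{as1} and \ref{as2}. Let $\eta$ be a centered Gaussian vector with covariance $(g+g^\top)/2$, where $g$ is given by \eqref{eq:net}, and let $\Gamma=\E\max\{0,\eta_1,\dots,\eta_U\}$. For all $M\ge1$,
\[
c_\xi\min\Big\{1,\frac{\Gamma}{\sqrt M}\Big\}\le\E D_M\le K_\xi\Big(\frac{\Gamma}{\sqrt M}+\frac{\Gamma^2}M\Big).
\]
Consequently, for $0<\varepsilon<\min\{1,c_\xi\}$, the least $M$ with $\E D_M\le\varepsilon$ is $\Theta(\Gamma^2/\varepsilon^2)$. All constants depend only on the law of $\xi$.
\end{theorem}

\begin{remark}
Topology, routing and link reliability affect this order only through $\Gamma$. For the route $o\to1\to\dots\to U\to o$ with hop reliability $p$, we get $\Gamma^2=\Theta(p^{-(U+1)}\ln(U+1))$. The same route with $p=1$ and $\xi\equiv1$ has $D_M=0$, so the lower bound needs nonconstant work.
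\end{remark}

\section{Local Time Analysis Without Reversibility}\label{sec4}
\subsection{Upper Bound}
We use the following consequence of generic chaining and the majorizing measure theorem \cite[Ch.~2]{Tal}. If a process $(Z_x)_{x\in S}$ satisfies $\Pp(|Z_x-Z_y|\ge u)\le2e^{-u^2/(4v\kappa(x,y))}$ for all $x\ne y$ and $u>0$, then $\Pp(\max_{x,y}|Z_x-Z_y|\ge u)\le Ke^{-u^2/(Kv\Gamma^2)}$.

Start the chain anywhere, and let $\sigma$ be a random time at which all local times are at most $v$. Then
\[
L_x(\sigma)-L_y(\sigma)\le\sup_{s\le v}\big(s-\Lambda^x_y(s)\big),
\]
where $\Lambda^x$ is built from the path after $T_x$. By \eqref{eq:mom} and Doob's inequality, the right side is at least $u$ with probability at most $e^{-u^2/(4v\kappa(x,y))}$. Therefore
\begin{equation}\label{eq:osc}
\Pp\Big(\max_{x,y}|L_x(\sigma)-L_y(\sigma)|\ge u\Big)\le Ke^{-u^2/(Kv\Gamma^2)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}(a)]
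Let $\sigma_v$ be the first time some local time equals $v$. If $\max_y|\Lambda^z_y(t)-t|>u$, then two local times differ by at least $u$ at time $\min\{\tau_z(t),\sigma_{t+u}\}$. Apply \eqref{eq:osc} with $v=t+u$ and integrate over $u$.
\end{proof}

\subsection{Estimates at a Single Scale}
In this subsection, $z$ is fixed and $\Lambda=\Lambda^z$. The set $Y\subseteq S$ has $m\ge1$ points, all within distance $\Delta$ of $z$, and $Z=\min_{y\in Y}\Lambda_y(t)$. We first show that $Z$ is as concentrated as a single coordinate.

\begin{lemma}\label{lem:conc}
For $|\lambda|\Delta^2<1$, we have $\ln\E e^{\lambda(Z-\E Z)}\le t\lambda^2\Delta^2/(1-|\lambda|\Delta^2)$. In particular, $\Var Z\le2t\Delta^2$.
\end{lemma}
\begin{proof}
If $z\in Y$, treat its coordinate as the constant $t$. Let $\psi_s(v)=\E[Z\mid\Lambda(s)=v]$, defined for all $v$ through the independent increments. Adding $\ell$ raises a minimum by at most the coordinate of $\ell$ at the old minimizer. Hence
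\[
0\le D:=\psi_s(v+\ell)-\psi_s(v)\le\sum_yq_y\ell_y ,
\]
where $q$ is the conditional law of the minimizer and does not depend on $\ell$. Put $\Phi(r)=e^r-1-r$. Since $\partial_s\psi_s=-\int D\,d\mu$,
\[
\frac{d}{ds}\E e^{\lambda\psi_s(\Lambda(s))}=\E\Big[e^{\lambda\psi_s(\Lambda(s))}\int\Phi(\lambda D)\,d\mu\Big].
\]
By convexity, $\Phi(\lambda D)\le\Phi(|\lambda|D)\le\sum_yq_y\Phi(|\lambda|\ell_y)$. By \eqref{eq:mom}, the inner integral is at most $\lambda^2\Delta^2/(1-|\lambda|\Delta^2)$. Integrating over $s\in[0,t]$ proves the first claim. Letting $\lambda\to0$ gives the second.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $m\ge2$, then $\E Z\le t-\sqrt{2t}\,\Gamma(Y)+2(t\Delta^4\ln^2m)^{1/3}$.
\end{lemma}
\begin{proof}
For $\beta>0$ let $\Psi(v)=-\beta^{-1}\ln\sum_{y\in Y}e^{-\beta v_y}$, so that $\Psi(v)\le\min_Yv\le\Psi(v)+\beta^{-1}\ln m$. Let $q(v)$ be the probability vector proportional to $(e^{-\beta v_y})_{y\in Y}$.

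Fix $\ell\ge0$ and $\theta\ge0$. The third derivative of $\theta\mapsto\Psi(v+\theta\ell)$ equals $\beta^2$ times the third central moment of $\ell$ under $q(v+\theta\ell)$. Because $\ell\ge0$, this moment is at most $\sum_yq_y(v+\theta\ell)\ell_y^3$. Reweighting by a decreasing function of $\ell_y$ lowers the mean of $\ell_y^3$, so it is also at most $\sum_yq_y(v)\ell_y^3$. Taylor's formula yields
\begin{equation}\label{eq:taylor}
\Psi(v+\ell)-\Psi(v)-\nabla\Psi(v)^\top\ell-\tfrac12\ell^\top\nabla^2\Psi(v)\ell\le\frac{\beta^2}6\sum_yq_y(v)\ell_y^3 .
\end{equation}

Let $B$ be an independent Brownian motion with covariance \eqref{eq:cov}, and set $V_s=\Lambda(s)-s\mathbf 1+B(t-s)$. The derivative of $\E\Psi(V_s)$ is the expected $\mu$-integral of the left side of \eqref{eq:taylor} at $v=V_s$. By \eqref{eq:mom}, it is at most $\beta^2\Delta^4$. Hence
\[
\E Z-t\le\E\min_YB(t)+\beta^{-1}\ln m+t\beta^2\Delta^4 .
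\]
The first term on the right is $-\sqrt{2t}\,\Gamma(Y)$. Choose $\beta^3=\ln m/(t\Delta^4)$.
\end{proof}

Lemma \ref{lem:gauss} is informative only when $\Delta^2\ln m$ is small compared with $t$. The next lemma handles larger separated sets, which must contain a state that receives only a small fraction of its share.

\begin{lemma}\label{lem:pack}
Suppose that distinct points of $Y$ are at distance at least $\Delta/8$, that $t\ge\Delta^2$, and that $\E Z\ge\delta t$. Then $\Delta^2\ln m\le K_\delta t$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{appA}.
\end{proof}

\subsection{Passing Between Scales}
For $z\in H\subseteq S$, define
\[
\varphi_z(H,t)=\frac1t\,\E\min_{y\in H}\Lambda^z_y(t),\qquad \varphi(H,t)=\min_{z\in H}\varphi_z(H,t).
\]
We omit $t$ when it is fixed. The function $\varphi(H)$ equals $1$ on singletons and does not increase when $H$ grows. Each set is measured on the clock of one of its own states. By Lemma \ref{lem:conc}, the fluctuations then depend on the diameter of that set only.

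\begin{lemma}\label{lem:basic}
Let $z\in H$ and $\Delta=\diam H>0$.
\begin{itemize}
\item[(i)] $\varphi_z(H,t)$ is nondecreasing in $t$, and $\varphi_z(H,t)\le2t/\Delta^2$.
\item[(ii)] If $t\ge\Delta^2$, then $1-\varphi_z(H)\ge\Delta/(6\sqrt t)$.
\item[(iii)] If $t\ge\Delta^2$, then $\varphi_z(H)\le\varphi(H)+3\Delta/\sqrt t$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $s\le t$ we have $\E[\Lambda^z(s)\mid\Lambda^z(t)]=(s/t)\Lambda^z(t)$. Monotonicity follows from Jensen's inequality. Choose $y\in H$ with $\kappa:=\kappa(z,y)\ge\Delta^2/2$. Then $\varphi_z(H)\le\Pp(\Lambda^z_y(t)>0)\le t/\kappa$.

(ii) For the same $y$, the centered variable $V=t-\Lambda^z_y(t)$ has $\E V^2=2t\kappa$ and $\E V^4=12t^2\kappa^2+24t\kappa^3\le36t^2\kappa^2$. By H\"older's inequality,
\[
\E V_+=\tfrac12\E|V|\ge\tfrac12(\E V^2)^{3/2}(\E V^4)^{-1/2}\ge\Delta\sqrt t/6 .
\]

(iii) Let $x\in H$ attain $\varphi(H)$. Start at $z$, put $\sigma=\tau_x(t)$, and let $\hat y\in H$ minimize $L_y(\sigma)-L_y(T_x)$. This minimum has mean $t\varphi(H)$. The point $\hat y$ is independent of the path before $T_x$, so $\E L_{\hat y}(T_x)\le\Delta^2$.

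Given the path up to $\sigma$, the expected local time gained by $\hat y$ after $\sigma$ and before $\tau_z(t)$ is at most $\Delta^2+(t-L_z(\sigma))_+$. Also $L_z(\sigma)\ge\Lambda^x_z(t)$, so $\E(t-L_z(\sigma))_+\le\Delta\sqrt t$. Altogether, $t\varphi_z(H)\le t\varphi(H)+2\Delta^2+\Delta\sqrt t$.
\end{proof}

The following inequality shows that the deficits created at different scales add up.

\begin{lemma}\label{lem:grow}
For each $\delta\in(0,1)$ there is $\epsilon\in(0,1/8]$ with the following property. Suppose $\diam H\le\Delta\le\sqrt t$ and $\varphi(H)\ge\delta$. Let $H_1,\dots,H_m\subseteq H$ be nonempty, with diameters at most $\epsilon\Delta$ and mutual distances at least $\Delta/8$. Then
\[
\sqrt t\,\Big(\max_i\varphi(H_i)-\varphi(H)\Big)\ge c_\delta\Delta\sqrt{\ln m}-K_\delta\Delta .
\]
\end{lemma}
\begin{proof}
Start the chain at a state $z\in H$. Let $z_i\in H_i$ attain $\varphi(H_i)$, and put $\varphi^*=\max_i\varphi(H_i)\ge\delta$. Sudakov's inequality \cite[Ch.~2]{Tal} gives $\Gamma(\{z_1,\dots,z_m\})\ge c\Delta\sqrt{\ln m}$. The error term of Lemma \ref{lem:gauss} equals $2\Delta\sqrt{t\ln m}\,(\Delta^2\ln m/t)^{1/6}$. Hence there are universal $c_0,c_1\in(0,1/2]$ such that
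\begin{equation}\label{eq:sud}
\E\min_i\Lambda^z_{z_i}(t)\le t-2c_0\Delta\sqrt{t\ln m}\qquad\text{if }\Delta^2\ln m\le c_1t .
\end{equation}
Set $\epsilon=\delta c_0/12$, and fix an integer $m_0\ge8$ with $c_0^2\ln m_0\ge8$.

First assume $m\ge m_0$ and $\Delta^2\ln m\le c_1t$. Put $s=t-c_0\Delta\sqrt{t\ln m}>0$. By \eqref{eq:sud}, Lemma \ref{lem:conc} and Chebyshev's inequality, with probability at least $3/4$ some $i$ satisfies $\Lambda^z_{z_i}(t)<s$. For this $i$ we have $\tau_z(t)\le\tau_{z_i}(s)$, and therefore
\begin{equation}\label{eq:clock}
\min_{y\in H}\Lambda^z_y(t)\le Z_i:=\min_{y\in H_i}L_y(\tau_{z_i}(s)).
\end{equation}

We now bound all the $Z_i$ simultaneously. Let $Z_i'$ be the same minimum with local time counted only after $T_{z_i}$, and let $\hat y_i$ attain it. Lemma \ref{lem:basic}(i) gives $\E Z_i'\le s\varphi^*$. Put $b=2\ln m$, so that $b\epsilon^2\Delta^2\le t$. Lemma \ref{lem:conc}, with radius $\epsilon\Delta$ and $\lambda=\sqrt b/(2\epsilon\Delta\sqrt t)$, gives
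\[
\Pp\big(Z_i'>s\varphi^*+3\epsilon\Delta\sqrt{tb}\big)\le e^{-b}.
\]
The point $\hat y_i$ is independent of the path before $T_{z_i}$. Thus $L_{\hat y_i}(T_{z_i})$ is dominated by an exponential variable with mean $\epsilon^2\Delta^2$, and it exceeds $\epsilon\Delta\sqrt{tb}$ with probability at most $e^{-b}$. Since $Z_i\le Z_i'+L_{\hat y_i}(T_{z_i})$, a union bound shows that, with probability at least $1-2/m\ge3/4$,
\[
\max_iZ_i\le s\varphi^*+6\epsilon\Delta\sqrt{t\ln m}\le t\varphi^*-\tfrac12\delta c_0\Delta\sqrt{t\ln m}.
\]
By \eqref{eq:clock}, the right side bounds a median of $\min_H\Lambda^z(t)$. A mean and a median differ by at most the standard deviation, so Lemma \ref{lem:conc} yields
\begin{equation}\label{eq:gain}
t\varphi(H)\le t\varphi^*-\tfrac12\delta c_0\Delta\sqrt{t\ln m}+\Delta\sqrt{2t}.
\end{equation}

For general $m$, Lemma \ref{lem:pack} applied to $\{z_1,\dots,z_m\}$ gives $\Delta^2\ln m\le K_\delta t$. Keep only $m'=\lfloor m^\theta\rfloor$ of the sets, where $\theta=\min\{1,c_1/K_\delta\}$. If $m'\ge m_0$, apply \eqref{eq:gain} to them and use $\ln m'\ge\frac\theta2\ln m$. Otherwise $\ln m\le\theta^{-1}\ln m_0$, and the claim follows from $\varphi^*\ge\varphi(H)$ after enlarging $K_\delta$.
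\end{proof}

\subsection{Lower Bound}
\begin{proof}[Proof of Theorem \ref{thm1}(b)]
Let $\Delta=\diam S$, and suppose $\varphi_z(S,t)\ge\delta$. By Lemma \ref{lem:basic}(i), $\Delta^2\le2t/\delta$. Replace $t$ by $72t/\delta^3$. This preserves the hypothesis and does not increase $1-\varphi_z(S,t)$, so it suffices to prove the claim for the new $t$. Now $3\Delta/\sqrt t\le\delta/2$. Lemma \ref{lem:basic}(iii) gives $\varphi(H)\ge\varphi(S)\ge\delta/2$ for every nonempty $H$. Take $\epsilon$ from Lemma \ref{lem:grow} for $\delta/2$, and choose an integer $J$ with $2^{-J}\le\epsilon$.

We construct $S=S_0\supseteq S_1\supseteq\cdots$ with $\diam S_j\le\Delta_j:=2^{-j}\Delta$. Given $S_j$, put $A_1=S_j$ and repeat the following while $A_i$ is nonempty.
\begin{enumerate}
\item Among the nonempty subsets of $A_i$ with diameter at most $\epsilon\Delta_j$, let $H_i$ minimize $\varphi$. Pick $x_i\in H_i$.
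\item Put $C_i=\{y\in A_i:d(y,x_i)\le\Delta_j/4\}$ and $A_{i+1}=A_i\setminus C_i$.
\end{enumerate}
The sets $C_i$ partition $S_j$ and have diameter at most $\Delta_{j+1}$. The sets $H_i$ have mutual distances at least $\Delta_j/8$.

By Gaussian concentration, $V_i=\max_{y\in C_i}(\eta_y-\eta_{x_1})-\Gamma(C_i)$ satisfies $\Pp(V_i>u)\le e^{-u^2/(2\Delta_j^2)}$. Hence $\sum_i\E\big(V_i-2\Delta_j\sqrt{\ln(i+1)}\big)_+\le\Delta_j$. It follows that some index $m_j$ satisfies
\begin{equation}\label{eq:part}
\Gamma(S_j)\le\Gamma(C_{m_j})+2\Delta_j\sqrt{\ln(m_j+1)}+\Delta_j .
\end{equation}
Set $S_{j+1}=C_{m_j}$.

For each $i\le m_j$, the set $S_{j+J}$ lies in $A_i$ and has diameter at most $\epsilon\Delta_j$. Therefore $\varphi(H_i)\le\varphi(S_{j+J})$. Lemma \ref{lem:grow} applied to $H_1,\dots,H_{m_j}$ gives
\begin{equation}\label{eq:tel}
c_\delta\Delta_j\sqrt{\ln m_j}\le\sqrt t\,\big(\varphi(S_{j+J})-\varphi(S_j)\big)+K_\delta\Delta_j .
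\end{equation}
The sets $S_j$ are eventually singletons, for which $\Gamma(S_j)=0$ and $\varphi(S_j)=1$. The differences in \eqref{eq:tel} thus sum to at most $J(1-\varphi(S))$. Summing \eqref{eq:part} and \eqref{eq:tel} over $j$, we obtain
\[
\Gamma\le K_\delta\big(\sqrt t\,(1-\varphi(S))+\Delta\big)\le K_\delta\sqrt t\,\big(1-\varphi_z(S)\big),
\]
where the last step uses Lemma \ref{lem:basic}(iii) and (ii). This proves (b).

Taking $\delta=1/2$ gives the lower bound in \eqref{eq:def}. The remaining claims follow from (a), (b), and the fact that the deficit is at most $t$.
\end{proof}

\section{Blanket Times and Balanced Participation}\label{sec5}
\subsection{Blanket Times}
\begin{proof}[Proof of Theorem \ref{thm2}]
Since $\sum_y\pi_yL_y(T)=T$, we have $\sigma_v\le v$. If the local times at $\sigma_v$ differ by less than $(1-\delta)v$, then they all exceed $\delta v\ge\delta\sigma_v$. By \eqref{eq:osc},
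\[
\Pp(\tau_{\rm bl}(\delta)>v)\le Ke^{-(1-\delta)^2v/(K\Gamma^2)} .
\]
Integration gives the upper bound.

The blanket condition is not monotone in time, so the lower bound must exclude all early times. Choose $z,y$ maximizing $t_{\rm hit}=\E_zT_y$, and start at $z$. The Markov property gives $t_{\rm hit}\le r+\Pp_z(T_y>r)\,t_{\rm hit}$ for all $r>0$. Hence $\tau_{\rm bl}(\delta)\le t_{\rm hit}/4$ has probability at most $1/4$.

Let $r_k=2^kt_{\rm hit}/4$ for $k\ge0$, let $B=1024$, and let $\Delta=\diam S$. Then $\Delta^2/r_k\le8\cdot2^{-k}$. If $\tau_{\rm bl}(\delta)\in(r_k,2r_k]$, then
\[
\tau_z(Br_k)\le2r_k\qquad\text{or}\qquad\min_x\Lambda^z_x(Br_k)\ge\delta r_k .
\]
The variable $\tau_z(t)=\sum_x\pi_x\Lambda^z_x(t)$ has mean $t$ and variance at most $2t\Delta^2$. The first event therefore has probability at most $64\cdot2^{-k}/B$. These bounds sum to $1/8$.

Let $0<\alpha\le\delta/(2B)$. If $Br_k<c_\alpha^2\Gamma^2$, Theorem \ref{thm1} gives $\E\min_x\Lambda^z_x(Br_k)<\alpha Br_k$. By Markov's inequality, and by Chebyshev's inequality with Lemma \ref{lem:conc}, the second event has probability at most
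\[
\min\{\alpha B/\delta,\ 64B\,2^{-k}/\delta^2\}.
\]
Choose $\alpha$, depending only on $\delta$, so that these bounds sum to at most $1/8$. Then $\Pp_z(\tau_{\rm bl}(\delta)\le c_\alpha^2\Gamma^2/B)\le1/2$, which proves the lower bound.
\end{proof}

\subsection{Chains over Unreliable Links}
\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\xi$ be exponential. Appendix \ref{appB} treats the other laws. Launch chains at rate one while the server is idle, erase the discarded chains, and run the delivered ones, using work as holding time. Conditioned on delivery, a chain moves from $i$ to $j$ with probability $P(i,j)p(i,j)h_j/h_i$, where $h_o=1$. We thus obtain an irreducible Markov chain on $\mathcal U\cup\{o\}$ with $\pi_i/\pi_o=\nu_i$.

Multiply all rates by $1/\pi_o$. Then launches occur at unit rate in $L_o$, and $L_i$ is delivered work divided by $\nu_i$. Moreover $g_o(i,j)=G(i,j)h_j/(h_i\nu_j)=g(i,j)$. By \eqref{eq:cov}, the two definitions of $\Gamma$ agree.

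Let $\ell^{(k)}$ be the local time vector of the $k$th launched chain, which is zero if that chain is discarded. Put $s_n=\E\|\sum_{k\le n}(\ell^{(k)}-\mathbf 1)\|_\infty$, so that $s_M=M\,\E D_M$. By Jensen's inequality, $s_n$ is nondecreasing and $s_n/n$ is nonincreasing. If $N$ is an independent Poisson variable with mean $M$, then $\E|N-M|\le\sqrt M$, and hence $s_M/2\le\E s_N\le3s_M/2$. It follows that
\begin{equation}\label{eq:depois}
\tfrac12s_M-\sqrt M\le\E\max_i|\Lambda^o_i(M)-M|\le\tfrac32s_M+\sqrt M .
\end{equation}

The number $1/\kappa(o,i)$ is the probability that a launched chain visits $i$ and is delivered. Thus $\kappa(o,i)\ge1$ and $\Gamma\ge(2\pi)^{-1/2}$. Also $\E(\ell^{(1)}_i-1)_+=e^{-1/\kappa(o,i)}\ge1/e$, so symmetrization and Khintchine's inequality give $s_M\ge c\sqrt M$. Both terms $\sqrt M$ in \eqref{eq:depois} can therefore be absorbed. Theorem \ref{thm1}(a) and \eqref{eq:def} complete the proof.
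\end{proof}

\subsection{Computation and Complexity}
Commute times and the matrix \eqref{eq:net} are obtained by solving linear systems. The expected maximum of a finite Gaussian process can be approximated within a constant factor in deterministic polynomial time \cite{DLP,Meka}. For rational inputs and fixed $\delta$ and $\xi$, the same is therefore true of the blanket time in Theorem \ref{thm2} and the number of chains in Theorem \ref{thm3}. This holds even when hitting times are exponential in the size of the network.

\subsection{Continuity of Local Times}
The constants in Theorem \ref{thm1} do not depend on the number of states, which allows a passage to general state spaces.

\begin{corollary}\label{cor1}
Consider a recurrent Borel right process in which every point is regular for itself and is hit almost surely from every other point. Normalize its local times so that $\E_zL_y(\tau_z(t))=t$. Let $E$ be a compact metric set of states. Suppose that, for each $z\in E$, the map $y\mapsto L_y(\tau_z(1))$ is $\Pp_z$-almost surely continuous on $E$. Then the centered Gaussian process with $\E(\eta_x-\eta_y)^2=\E_xL_x(T_y)$, set to zero at one point, has a continuous version on $E$.
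\end{corollary}
\begin{proof}
For finite $H\ni z$, time-change the process by $|H|^{-1}\sum_{y\in H}L_y$. The result is an irreducible chain on $H$ with uniform stationary law, the same local times, and commute times $\E_xL_x(T_y)$. Let $E_r$ be the ball of radius $r$ about $z$ in the metric of $E$. For $H\subseteq E_r$, \eqref{eq:def} gives
\[
c\min\{1,\Gamma(H)\}\le\E_z\Big[1-\inf_{y\in E_r}L_y(\tau_z(1))\Big].
\]
The right side tends to zero with $r$ by bounded convergence. A separable version of $\eta$ is therefore almost surely continuous at each fixed point. For Gaussian processes this implies sample continuity, because the oscillation function is deterministic \cite{IN}.
\end{proof}

\section{Conclusion}\label{sec6}
The blanket time of every finite irreducible continuous-time Markov chain is determined, up to constants depending on the required share, by the Gaussian process of its commute times. For federated random walks with Markov routing and random local work, the same quantity determines how many chains are needed for balanced participation over unreliable directed links.

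Three questions remain. First, cover times of nonreversible chains need a different description, as Remark \ref{rem:ring} shows. Second, our use of Ramsey's theorem gives a poor dependence of $c_\delta$ on $\delta$. Third, chains of fixed length and chains that avoid one another are outside our model.

\appendices
\section{Proof of Lemma \ref{lem:pack}}\label{appA}
Rescale time so that $\Delta=1$, and put $a=1/64$. Then $\kappa(x,y)\ge a$ for distinct $x,y\in Y$. At most one point of $Y$ has $\kappa(z,y)<a/2$. We may assume $m\ge3$ and delete that point, since deletion can only increase $Z$. Now $\mu(\ell_y>0)\le2/a$ for all $y\in Y$.

\emph{Step 1: one excursion.} We claim that for each $\varepsilon>0$ there is $k=k(\varepsilon)\ge2$ such that
\begin{equation}\label{eq:one}
\int\min_{y\in Y'}\ell_y\,d\mu\le\varepsilon\qquad\text{for all }Y'\subseteq Y\text{ with }|Y'|=k .
\end{equation}

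Let $\bar g=(g_z+g_z^\top)/2$, whose entries on $Y$ lie in $[0,1]$. Fix an integer $j$, and color each pair $\{x,y\}$ by $\lfloor4j\bar g(x,y)/a\rfloor$. If $k$ is large in terms of $j$, Ramsey's theorem gives $j+1$ points of $Y'$ and a number $\rho\ge0$ such that $\bar g(x,y)\in[\rho,\rho+a/(4j)]$ for all their pairs. For such a pair, \eqref{eq:cov} gives
\[
(\bar g(x,x)-\rho)+(\bar g(y,y)-\rho)\ge\kappa(x,y)\ge a .
\]
After removing one point, we have a set $H$ of size $j$ on which $\bar g(x,x)-\rho\ge a/2$. On $H$, the matrix $\bar g$ is the sum of $\rho\mathbf 1\mathbf 1^\top$, a diagonal matrix with entries at least $a/2$, and a matrix of norm at most $a/4$. Hence $v^\top g_zv\ge(a/4)\|v\|^2$ for $v\in\mathbb R^H$, and so $\|(g_z|_H)^{-1}\|\le4/a$.

Observe the chain only on $H\cup\{z\}$, with local time as the clock. This is a Markov chain, and its generator killed at $z$ is $-(g_z|_H)^{-1}$. Its mean holding time $w_y$ at $y\in H$ therefore satisfies $a/4\le w_y\le g_z(y,y)\le1$.

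Let $N_y$ be the number of its sojourns at $y$ during one excursion. Then $\int N_y\,d\mu=1/w_y\le4/a$. Given the sequence of visited states, the $\ell_y$ are independent, and $\ell_y/w_y$ is a sum of $N_y$ standard exponential variables.

Fix $r>0$ and an integer $B\ge1$. Let $\gamma>0$ be the probability that a sum of $2B$ standard exponential variables is at most $r$. The excursions with $\sum_{y\in H}N_y>Bj$ have measure at most $4/(aB)$. On any other excursion, at least $j/2$ points have $N_y\le2B$. Thus
\[
\mu\big(\min_H\ell>r\big)\le\frac4{aB}+\frac2a(1-\gamma)^{j/2}.
\]
Since $\int\ell_y^2\,d\mu\le2$, the Cauchy--Schwarz inequality gives
\[
\int\min_H\ell\,d\mu\le\frac{2r}a+\sqrt{2\mu\big(\min_H\ell>r\big)} .
\]
Choosing $r$ small, then $B$ large, and then $j$ large proves \eqref{eq:one}.

\emph{Step 2: a smoothed minimum.} For a probability vector $q$ on $Y$ and $\beta>0$, define
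\[
I(q)=-\frac1\beta\int\ln\Big(\sum_yq_ye^{-\beta\ell_y}\Big)d\mu .
\]
Jensen's inequality gives $I(q)\le1$. We show that $I(q)$ is small when all the weights $q_y$ are small.

For fixed $\ell$, let $\bar q(r)=\sum_yq_y\mathbf 1\{\ell_y>r\}$, and let $r_*$ be the least $r\ge0$ with $\bar q(r)\le1-1/k$. If $y_1,\dots,y_k$ are independent samples from $q$, then
\[
\E\min_i\ell_{y_i}=\int_0^\infty\bar q(r)^k\,dr\ge r_*/4 .
\]
Moreover, $\sum_yq_ye^{-\beta\ell_y}\ge e^{-\beta r_*}(1-\bar q(r_*))$ and $-\ln(1-\bar q(r_*))\le k\bar q(0)$. The samples are distinct except with probability at most $k^2\max_yq_y$. We use \eqref{eq:one} when they are distinct, and $\int\ell_{y_1}d\mu=1$ otherwise. This gives
\[
I(q)\le4\Big(\varepsilon+k^2\max_yq_y\Big)+\frac{2k}{a\beta}.
\]
Take $\varepsilon=\delta/24$, $\vartheta=\varepsilon/k^2$ and $\beta=12k/(a\delta)$. Then $I(q)\le\delta/2$ whenever $\max_yq_y\le\vartheta$.

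\emph{Step 3: accumulation over excursions.} Let
\[
V_s=-\frac1\beta\ln\Big(\frac1{|Y|}\sum_{y\in Y}e^{-\beta\Lambda_y(s)}\Big),\qquad q_y(s)=\frac{e^{\beta V_s-\beta\Lambda_y(s)}}{|Y|}.
\]
Then $V_0=0$, $V_s\ge0$, $V_t\ge Z$, and $\frac d{ds}\E V_s=\E I(q(s))\le1$. If $\max_yq_y(s)>\vartheta$, then $\beta V_s>\ln(\vartheta|Y|)$. When $\vartheta|Y|>1$, Markov's inequality therefore gives
\[
\delta t\le\E V_t\le t\Big(\frac\delta2+\frac{\beta t}{\ln(\vartheta|Y|)}\Big).
\]
In all cases, $\ln|Y|\le\ln(1/\vartheta)+2\beta t/\delta$. Since $t\ge1$, and $\vartheta$ and $\beta$ depend only on $\delta$, the lemma follows. \hfill$\square$

\section{General Work Distributions}\label{appB}
Let $\xi$ and $\xi'$ satisfy Assumption \ref{as2}, with imbalances $D_M$ and $D_M'$. In this appendix, constants may depend on both laws. We prove that
\begin{equation}\label{eq:laws}
\E D_M'\le K\big(\E D_M+\Gamma^2/M\big).
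\end{equation}
This suffices for Theorem \ref{thm3}. Taking $\xi$ exponential gives the upper bound for every law. Taking $\xi'$ exponential gives the lower bound for $M\ge K'\Gamma^2$, with $K'$ large. Smaller $M$ are covered because $\E D_M$ is nonincreasing in $M$ and $\Gamma\ge(2\pi)^{-1/2}$.

Let $J_i$ be the number of visits to $i$ by delivered chains. Then
\[
R_i-1=\Big(\frac{J_i}{M\nu_i}-1\Big)+\frac{Z_i}{M\nu_i},
\]
where, given $J$, the $Z_i$ are independent centered sums of $J_i$ copies of $\xi$. Define $Z_i'$ in the same way from $\xi'$. By Jensen's inequality, the first term has expected maximum norm at most $\E D_M$. The second therefore has expected maximum norm at most $2\E D_M$. It remains to compare $Z'$ with $Z$.

Given $J_i=n\ge1$, for all $v\ge0$,
\[
\Pp\big(|Z_i'|>K(\sqrt{nv}+v)\big)\le2e^{-v},\qquad
\Pp\big(|Z_i|\ge c\min\{\sqrt{nv},n\}\big)\ge ce^{-v}.
\]
The first bound is Bernstein's inequality. For the second, nondegeneracy and the central limit theorem give $c_2\in(0,1)$ such that a centered sum of any length $l\ge1$ exceeds $c_2\sqrt l$ with probability at least $c_2$. Apply this to $\min\{n,1+\lfloor v/\ln(1/c_2)\rfloor\}$ blocks of nearly equal length.

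For independent events, the probability of the union is within a factor $2$ of the minimum of $1$ and the sum of the probabilities. Hence tail bounds that hold up to a constant factor transfer to expected maxima of independent variables. Let $\zeta_i$ be independent standard exponential variables. Since $\sqrt{nv}+v\le\min\{\sqrt{nv},n\}+2v$, we obtain
\[
\E\max_i\frac{|Z_i'|}{\nu_i}\le K\,\E\max_i\frac{|Z_i|}{\nu_i}+K\,\E\max_i\frac{\zeta_i}{\nu_i}.
\]

Finally, consider the exponential model. Conditioning on the visit counts shows that the covariance $g+g^\top$ of $\Lambda^o(1)$ dominates $\operatorname{diag}(1/\nu_i)$. For independent standard normal variables $N_i$, Jensen's inequality and Gaussian concentration then give
\[
\E\max_i\frac{N_i^2}{\nu_i}\le2\,\E\max_i\eta_i^2\le K\Gamma^2 .
\]
Each $\zeta_i$ is distributed as the average of two independent squared standard normal variables. Hence $\E\max_i\zeta_i/\nu_i\le K\Gamma^2$, which proves \eqref{eq:laws}. \hfill$\square$

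\end{document}
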